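# Which Mixtures of RBF Kernels Make Ridge Regression Local?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zakai and Ritov call a learning method *local* if, asymptotically, no change to the labels far from a query can move the prediction there. We study this property for kernel ridge regression with bounded inputs, a fixed scale mixture of Gaussian (RBF) kernels, and regularization parameters satisfying $\lambda_n\to0$ and $n\lambda_n\to\infty$. In dimension $d\ge3$, the method is local on all distributions and for all such $\lambda_n$ if and only if the kernel's spectral density $p$ satisfies
$$\log\frac1{p(\omega)}=o\Big(\frac{\|\omega\|}{\log\|\omega\|}\Big).$$
The condition is sufficient in every dimension, and it covers the Laplace and Matérn kernels. With the RBF kernel itself, and inputs uniform on a two-dimensional sphere, the total absolute weight of the far-off labels tends to infinity for every such $\lambda_n$. All these methods are consistent. The link between consistency and weak locality therefore cannot be strengthened to locality, even for standard kernel machines.

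## 1 Introduction

A nearest-neighbor rule is local by construction. For a kernel machine the matter is less clear. The kernel may decay quickly, but the coefficients that multiply it solve a global linear system, and that system becomes ill-conditioned as the regularization is removed.

Zakai and Ritov [ZR08] distinguished three degrees of locality. A *weakly local* method barely notices when far-off labels are redrawn from another fixed distribution. A *local* method barely notices any change to them. A *strictly local* method, with high probability, ignores them altogether. Their main theorem ties consistency to an approximate form of the first property. They observe that k-NN has the third property and that kernel ridge regression does not, and they picture kernel machines as lying in between. Their results do not decide whether kernel machines have the middle property.

We show that the answer depends on the smoothness of the kernel. For ridge regression with a fixed mixture of RBF kernels, in dimension at least three, we find the exact boundary between the kernels that are local on all distributions for all admissible regularization parameters and those that are not.

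On one side of the boundary, far-off labels lose their influence whatever the distribution of the bounded inputs. It may have atoms, live on a fractal, or have a density that vanishes arbitrarily fast. On the other side, for some admissible parameters and uniform inputs on a sphere, their influence grows without bound. For the RBF kernel, the usual example of a "local kernel" [BDR06], this happens for every admissible choice of parameters.

The boundary lies at spectral decay $\exp(-\|\omega\|/\log\|\omega\|)$. It differs from the two thresholds one might first guess. Some non-analytic kernels fail to be local. Some kernels are local although their function spaces contain no nonzero compactly supported function, so the positive result cannot be proved by cutting functions off.

Section 2 fixes the setting. Section 3 defines locality, states the characterization and discusses earlier work. Sections 4 and 5 present its two directions. Section 6 treats classification, and Section 7 discusses the scope of the results. The longer proofs are in the appendices.

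## 2 Formal Setting

The training set $S_n=\{(x_i,y_i)\}_{i=1..n}$ and a test pair $(x_0,y_0)$ are drawn independently from a distribution $P$ on $X\times Y$. We write $x=x_0$ for the query, $\mu$ for the input marginal, and $f^*(x)=E(y|x)$. The set $X$ is the closed unit ball of $\mathbb R^d$; any bounded set can be rescaled to fit in it. The label set $Y$ is $[-1,1]$ or $\{-1,+1\}$.

An **RBF mixture** is a kernel
$$k(x,x')=k(x-x')=\int_{[0,\infty)}e^{-\gamma\|x-x'\|^2}\,dm(\gamma),\tag{1}$$
where $m$ is a probability measure other than the point mass at $0$. Up to normalization, these are exactly the nonconstant continuous radial kernels that are positive definite in every dimension [Sch38]. All kernels below are of this form and do not depend on $n$. Put
$$\phi_\gamma(\omega)=(4\pi\gamma)^{-d/2}e^{-\|\omega\|^2/(4\gamma)},\qquad p(\omega)=\int_{\gamma>0}\phi_\gamma(\omega)\,dm(\gamma).$$
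Then $k(u)=m(\{0\})+\int e^{\mathrm i\omega\cdot u}p(\omega)\,d\omega$, and we call $p$ the **spectral density**.

Let $H$ be the reproducing kernel Hilbert space (RKHS) of $k$. Kernel ridge regression returns the minimizer $\hat f\in H$ of
$$\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda_n\|f\|_H^2 .$$
We set $\tau=\tau_n=n\lambda_n$, and call the schedule $\{\lambda_n\}$ **admissible** if $\lambda_n\to0$ and $\tau_n\to\infty$. The prediction is linear in the labels:
$$\hat f(S_n,x)=\sum_{i=1}^nw_iy_i,\qquad w=(K_n+\tau)^{-1}k_x,$$
where $K_n$ is the Gram matrix of $x_1,\dots,x_n$ and $k_x=(k(x_i,x))_i$.

It is useful to treat the query like the other points. Let $K$ be the Gram matrix of $x_0,\dots,x_n$, and define the **residual matrix**
$$N=\tau(K+\tau)^{-1}.$$
Then
$$w_i=-\frac{N_{0i}}{N_{00}},\qquad \frac{\tau}{1+\tau}\le N_{00}\le1,\qquad \sum_iw_i^2\le\frac1\tau.\tag{2}$$
Indeed, $q=k_x^\top(K_n+\tau)^{-1}k_x$ lies in $[0,1]$ and is at least $\tau\|w\|^2$. Block inversion gives the first identity and $N_{00}=\tau/(\tau+1-q)$.

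Vector norms are Euclidean and matrix norms are operator norms. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, extended by zeros.

The following fact is standard (compare [Zha03]). Appendix C has a short proof.

**Lemma 1** *For every RBF mixture, admissible schedule and distribution, $E(\hat f(S_n,x)-f^*(x))^2\to0$.*

## 3 Definitions and Overview

Given a method $f$, the inputs and the query, let $\mathrm{Osc}_n(R)$ be the supremum of the difference between the predictions at $x$ for two labelings that agree on every $x_i$ with $\|x_i-x\|\le R$.

**Definition 2 ([ZR08])** *A method is **local** on $P$ if $E\,\mathrm{Osc}_n(R_n)\to0$ for some sequence $R_n\searrow0$. It is local if it is local on every $P$.*

Since $\mathrm{Osc}_n(R)$ is nonincreasing in $R$, a diagonal argument shows that this is the same as $E\,\mathrm{Osc}_n(R)\to0$ for every fixed $R>0$. For ridge regression, $\mathrm{Osc}_n(R)$ is twice the **far-off weight**
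$$\Lambda_n(R)=\sum_{i:\ \|x_i-x\|>R}|w_i| .$$

In [ZR08] predictions are assumed bounded. Our results also hold when $\hat f$ is clipped to $[-1,1]$. Clipping cannot increase $\mathrm{Osc}_n$. Conversely, suppose $\tau\ge1$ and $\Lambda_n(R)\ge2$. By (2) and averaging over random signs, some choice of close-by labels contributes at most $1$ in absolute value. The far-off labels $\pm\operatorname{sign}(w_i)$ then produce both clipped predictions $\pm1$.

The condition on the kernel is
$$\lim_{\|\omega\|\to\infty}\frac{\log\|\omega\|}{\|\omega\|}\,\log\frac1{p(\omega)}=0.\tag{S}$$

**Theorem 3** *Let $k$ be an RBF mixture and let $d\ge3$. Kernel ridge regression is local for every admissible schedule if and only if (S) holds. The "if" direction holds for every $d\ge1$.*

This follows from Corollary 5 and Theorem 6(a) below. Here are some examples, with $t=\|\omega\|$.

| Kernel | Order of $\log(1/p)$ | (S) |
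|---|---|---|
| Laplace, Matérn, $e^{-\lVert u\rVert^\alpha}$ with $0<\alpha<2$ | $\log t$ | holds |
| $p\propto e^{-t^\alpha}$ with $0<\alpha\le2$ | $t^\alpha$ | holds iff $\alpha<1$ |
| Rational quadratic $(1+\lVert u\rVert^2/b)^{-\beta}$, $b,\beta>0$ | $t$ | fails |
| RBF | $t^2$ | fails |

For examples near the boundary, let $m$ have density proportional to $\exp(-\gamma/b(\gamma)^2)$ on $[100,\infty)$, with $b$ as below. The integral defining $p$ is governed by $\gamma\asymp t\,b(t)$, and $\log(1/p)\asymp t/b(t)$.

- For $b(t)=\log t$, (S) fails although the kernel is not analytic.
- For $b(t)=\log t\,\log\log t$, (S) holds. Here $\int^\infty t^{-2}\log(1/p)\,dt=\infty$, so by the Denjoy–Carleman theorem $H$ contains no nonzero compactly supported function.

We now compare with earlier work. Convergence of $\Lambda_n(R)$ to $0$ in probability is one of Stone's sufficient conditions for consistency, and it is necessary when the weights are nonnegative [Sto77]. Ridge weights take both signs, so consistency can instead rest on cancellation. A related notion, in which far-off points are deleted and predictions are smoothed, is linked to consistency in [ZR09]. Neither that paper nor [ZR08] bounds the effect of worst-case far-off labels on a kernel machine.

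The closest positive results concern equivalent kernels of splines and Gaussian processes [Sil84, Nyc95, SW05], and the decay of Lagrange functions and inverse Gram matrices for Sobolev-type kernels [HNW10, SSO21]. They give finer quantitative information than we do, but require regular inputs, such as a density bounded below or quasi-uniform points. We know of no earlier result that covers arbitrary input distributions in general dimension, or that identifies the threshold (S).

The screening effect in kriging [Ste02, Ste11] concerns mean squared prediction error under a Gaussian model. The spectral condition proposed for it in [Ste11] is that $p(\omega+\nu)/p(\omega)\to1$ as $\|\omega\|\to\infty$, locally uniformly in $\nu$. For RBF mixtures, $\log(1/p)$ is increasing and concave in $t^2$, so that condition holds whenever $\log(1/p)=o(t)$. By the first boundary example, it does not guarantee locality.

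Our negative results are related to the failure of Riemann localization for spherical harmonic expansions [BC73, WSW18]. Those works treat partial sums and prescribed filters. Here the filter is determined by an arbitrary mixture (1), for which no asymptotic formula is available.

## 4 Rough Kernels and Locality

The positive direction rests on a statement about matrices. Its first part involves no randomness.

**Theorem 4** *Let $k$ be an RBF mixture satisfying (S), let $d\ge1$, and let $R>0$.*

*(a) There is a constant $C=C(k,d,R)$ such that for all $n$, all $x_0,\dots,x_n\in X$ and all $\tau>0$,*
$$\sum_{i,j:\ \|x_i-x_j\|>R}N_{ij}^2\le C.\tag{3}$$

*(b) If $x_0,x_1,\dots$ are i.i.d. from any distribution on $X$ and $\tau_n/n\to0$, the sum in (3) tends to $0$ almost surely.*

The proof is in Appendix A. It splits the mixture into narrow components, $\gamma\ge\Gamma$, and wide ones, $\gamma<\Gamma$. Under (S), the narrow part stays positive definite after multiplication by $\cosh(\zeta\cdot u)$, for $\|\zeta\|$ up to any fixed multiple of $\log\Gamma$. This makes the far-off blocks of its residual matrix smaller than any power of $1/\Gamma$. Restoring the wide part changes the residual matrix by a term whose approximate rank is only polynomial in $\Gamma$.

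**Corollary 5** *Under (S), for every $d$, distribution, admissible schedule and $R>0$,*
$$E\,\Lambda_n(R)^2\ \le\ E\Big[n\sum_{i:\ \|x_i-x\|>R}w_i^2\Big]\longrightarrow0 .$$
*In particular, kernel ridge regression is local.*

**Proof.** The inequality is Cauchy–Schwarz. By (2) and the exchangeability of $x_0,\dots,x_n$, its right side is at most $(1+1/\tau_n)^2$ times the expectation of the sum in (3). This tends to $0$ by Theorem 4 and bounded convergence. ∎

The proof uses only $\lambda_n\to0$ and $\inf_n\tau_n>0$. It therefore also covers the posterior mean of a Gaussian process with fixed positive noise variance.

## 5 Smooth Kernels and Far-Off Influence

Let $\mathbb S^2\subset X$ be the unit sphere in the first three coordinates.

**Theorem 6** *Let $d\ge3$, let $k$ be an RBF mixture, and let $\mu$ be uniform on $\mathbb S^2$.*

*(a) If (S) fails, there are $R>0$ and an admissible schedule for which $\Lambda_n(R)\to\infty$ in probability.*

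*(b) If $k$ is an RBF or rational quadratic kernel, there are $R,c>0$ such that, for every admissible schedule, with probability tending to $1$,*
$$\Lambda_n(R)\ge c\left(\frac{\log(1/\lambda_n)}{\log\log(1/\lambda_n)}\right)^{1/2}.$$

The proof is in Appendix B. The following heuristic explains the logarithm in (S). On the sphere, ridge regression keeps harmonics up to some degree $\ell$ and then suppresses them, over a transition of some width $\Delta$. The edge of this filter produces ripples of relative size about $e^{-cR\Delta}$ at distance $R$. Labels arranged in matching rings around the query are focused on it, gaining a factor $\sqrt\ell$. Locality at every radius thus needs $\Delta\gg\log\ell$. Since $1/\Delta$ is roughly the slope of $\log(1/p)$, this suggests (S).

## 6 Classification

Let $Y=\{-1,+1\}$, and consider the least-squares classifier $\operatorname{sign}\hat f$. Definition 2 allows artificial close-by labels, but the difference between kernels also appears on ordinary samples.

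**Corollary 7** *Let the schedule be admissible, and draw $S_n$ and $x$ from $P$.*

*(a) Suppose (S) holds and $f^*(x)\ne0$ almost surely. For some $R_n\searrow0$, with probability tending to $1$, no change to the labels farther than $R_n$ from $x$ alters the predicted class.*

*(b) Take the kernel, marginal, schedule and $R$ from either part of Theorem 6, and suppose $|f^*|\le1-\delta$ for some $\delta>0$. With probability tending to $1$, either class can be forced at $x$ by flipping $o(n)$ labels, all farther than $R$ from $x$.*

**Proof.** (a) Choose $R_n$ with $E\Lambda_n(R_n)\to0$. By Lemma 1, $|\hat f(S_n,x)|>2\Lambda_n(R_n)$ with probability tending to $1$.

(b) For $s=\pm1$, let $V_s$ be the sum of $|w_i|$ over the far-off points with $sw_iy_i<0$. Given the inputs, $V_s$ has mean at least $\delta\Lambda_n(R)/2$, and by (2) its variance is at most $1/\tau_n$. So $V_s\to\infty$ in probability. Flipping the labels of the $\lceil\epsilon_nn\rceil$ largest terms (or all of them, if there are fewer) raises $s\hat f(S_n,x)$ by at least $2\epsilon_nV_s$. This diverges in probability if $\epsilon_n\to0$ slowly enough. The original prediction is bounded in probability by Lemma 1. ∎

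The loss function matters too. With the hinge loss and the usual schedules, no fixed RBF mixture gives a local method.

**Proposition 8** *Let $d\ge3$, let $k$ be any RBF mixture, and suppose $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. The support vector machine minimizing $\frac1n\sum_i(1-y_ig(x_i))_++\lambda_n\|g\|_H^2$ is not local when $\mu$ is uniform on $\mathbb S^2$, and neither is its sign.*

**Proof.** We may work in the RKHS of $k$ restricted to the sphere. It contains the constant $1$, an eigenfunction of the kernel with positive eigenvalue. Let $b$ be the norm of this constant. Fix $R\in(0,1)$ so small that $(b+1)\sqrt{2-2k(u)}\le1/4$ for $\|u\|\le2R$.

By averaging over random signs, choose the labels within distance $R$ of $x$ so that $\xi=\frac1n\sum_{\rm near}y_ik(x_i,\cdot)$ has norm at most $n^{-1/2}$. Give every other point the label $s\in\{-1,+1\}$, and let $g$ be the solution. On the close-by terms use $(1-t)_+\ge1-t$, which is an equality for the constant function $s$. Comparing $g$ with that constant gives
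$$\frac1n\sum_{\rm far}(1-sg(x_i))_++\lambda_n(\|g\|^2-b^2)\le\langle\xi,g-s\rangle\le n^{-1/2}(\|g\|+b).$$
Hence $\|g\|\le b+1$ for large $n$, and the first term on the left tends to $0$.

With probability tending to $1$, a fixed positive fraction of the points lie at distance in $(R,2R]$ from $x$. One of them then has $sg(x_i)\ge3/4$, and the choice of $R$ gives $sg(x)\ge1/2$. The close-by labels are the same for both values of $s$. ∎

## 7 Discussion

Consistency does not imply locality in the sense of Definition 2, and RBF ridge regression is already a counterexample. Within ridge regression with RBF mixtures, in dimension at least three, (S) says exactly when locality can be guaranteed for all distributions and admissible schedules. The deciding feature is the smoothness of the kernel. The Laplace kernel has heavier spatial tails than the RBF kernel, yet it is the one that gives a local method.

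The results have the following limits.

- For $d\le2$ we prove only that (S) is sufficient.
- For a general kernel violating (S) we obtain one bad schedule. Failure for every admissible schedule is proved for the RBF and rational quadratic kernels.
- The counterexamples use inputs on a sphere. We do not prove them for inputs with a density in $\mathbb R^d$.
- The kernel is fixed, so shrinking bandwidths are not covered, and Theorem 4(b) gives no rate.

## A Proof of Theorem 4

Assume (S). Fix $L>0$, to be chosen at the end, and put $\eta=L\log\Gamma$. "Large $\Gamma$" means $\Gamma\ge\Gamma_0(k,d,L)$. In the three lemmas, $C$ denotes constants depending only on $d$.

Let $k_\Gamma$ be the part of (1) with $\gamma\ge\Gamma$, and let $K_\Gamma$ be its Gram matrix on $x_0,\dots,x_n$. Define
$$N_\Gamma=\tau(K_\Gamma+\tau)^{-1},\qquad J=\sqrt\tau\,(K_\Gamma+\tau)^{-1}.$$
Matrices act on a function through its vector of values at these points. Write $e_\omega(x)=e^{\mathrm i\omega\cdot x}$.

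**Lemma 9** *For large $\Gamma$ and all $\zeta\in\mathbb R^d$ with $\|\zeta\|\le\eta$,*
$$\cosh(\zeta\cdot u)\,k_\Gamma(u)=\int e^{\mathrm i\omega\cdot u}p_\zeta(\omega)\,d\omega,\qquad\text{where }\ p_\zeta(\omega)\ge e^{-\Gamma-\|\omega\|}.$$

**Proof.** Completing the square gives the representation, with
$$p_\zeta(\omega)=\int_{\gamma\ge\Gamma}e^{\|\zeta\|^2/(4\gamma)}\cos\Big(\frac{\zeta\cdot\omega}{2\gamma}\Big)\phi_\gamma(\omega)\,dm(\gamma).$$
For large $\Gamma$ the first factor lies in $[1,2]$. Let $t=\|\omega\|$ and $t_0=2\Gamma/\eta$. We may assume $t_0\ge\max(d\eta,\sqrt\Gamma)$.

First let $t\ge t_0$, and set $G=\eta t/2$. Then $\Gamma\le G\le t^2/(2d)$. The function $\gamma\mapsto\phi_\gamma(\omega)$ increases on $(0,t^2/(2d)]$, so
$$\int_{0<\gamma<G}\phi_\gamma(\omega)\,dm\le\phi_G(\omega)\le e^{-t/(2\eta)}.$$
By (S) and $\log t\ge\frac12\log\Gamma$, for large $\Gamma$ we have
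$$p(\omega)\ge e^{-t/(8L\log t)}\ge e^{-t/(4\eta)}.$$
Therefore
$$\int_{\gamma\ge G}\phi_\gamma(\omega)\,dm\ge e^{-t/(4\eta)}-e^{-t/(2\eta)}.\tag{4}$$
The cosine is at least $1/2$ when $\gamma\ge G$. Since $t/\eta\ge2\Gamma/\eta^2\to\infty$,
$$p_\zeta(\omega)\ge\tfrac12\big(e^{-t/(4\eta)}-e^{-t/(2\eta)}\big)-2e^{-t/(2\eta)}\ge\tfrac14e^{-t/(4\eta)}.$$

Now let $t<t_0$. The cosine is at least $1/2$ for all $\gamma\ge\Gamma$, and $\phi_\gamma$ decreases in $t$. Applying (4) at $t_0$, where $G=\Gamma$, gives $p_\zeta(\omega)\ge\frac14e^{-\Gamma/(2\eta^2)}$. Both bounds exceed $e^{-\Gamma-t}$ for large $\Gamma$. ∎

The next step conjugates by exponential weights, a device due to Combes and Thomas [CT73]. For a unit vector $v$, a real number $a$ and $r>0$, let $\Pi_+$ and $\Pi_-$ be the coordinate projections onto $\{i:v\cdot x_i\ge a+r\}$ and $\{i:v\cdot x_i\le a\}$. Also define the wave packets
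$$g_{\omega,z}(x)=\pi^{-d/2}e^{\mathrm i\omega\cdot x-\|x-z\|^2},\qquad\text{so that}\quad e_\omega=\int_{\mathbb R^d}g_{\omega,z}\,dz .$$

**Lemma 10** *For large $\Gamma$, all points in $X$ and all $\tau>0$:*

*(a) $\|\Pi_+N_\Gamma\Pi_-\|\le e^{-\eta r}$.*

*(b) If $\omega=\alpha+\mathrm i\beta$ with $\alpha,\beta\in\mathbb R^d$ and $\|\beta\|\le1$, then*
$$\|Jg_{\omega,z}\|\le Ce^{-\|z\|}e^{(\Gamma+\|\alpha\|)/2},\qquad\|Je_\omega\|\le Ce^{(\Gamma+\|\alpha\|)/2}.$$

**Proof.** For $\|\zeta\|\le\eta$, let $T=\operatorname{diag}(e^{\zeta\cdot x_i})$ and $A=T(K_\Gamma+\tau)T^{-1}$. The symmetric part of $TK_\Gamma T^{-1}$ has entries $\cosh(\zeta\cdot(x_i-x_j))k_\Gamma(x_i-x_j)$. By Lemma 9, every complex vector $c$ satisfies
$$\operatorname{Re}c^*Ac\ge\tau\|c\|^2+\int|c^*e_\xi|^2e^{-\Gamma-\|\xi\|}\,d\xi.\tag{5}$$

(a) By (5), $\|TN_\Gamma T^{-1}\|=\tau\|A^{-1}\|\le1$. Taking $\zeta=\eta v$ gives
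$$\|\Pi_+N_\Gamma\Pi_-\|\le\|\Pi_+T^{-1}\|\,\|T\Pi_-\|\le e^{-\eta r}.$$

(b) Take $\zeta=-2z/\|z\|$, or $\zeta=0$ if $z=0$, and put $b=\zeta-\beta$. Then $\|b\|\le3$ and $b\cdot z\le-\|z\|$. Completing the square,
$$e^{\zeta\cdot x}g_{\omega,z}(x)=\pi^{-d/2}e^{b\cdot z+\|b\|^2/4}\,e^{\mathrm i\alpha\cdot x-\|x-z-b/2\|^2}=\int e_\xi(x)h(\xi)\,d\xi,$$
where $|h(\xi)|\le Ce^{-\|z\|}e^{-\|\xi-\alpha\|^2/4}$. Let $c=A^{-1}Tg_{\omega,z}$. Then
$$|c^*Ac|\le\int|c^*e_\xi|\,|h(\xi)|\,d\xi\le\int|c^*e_\xi|^2e^{-\Gamma-\|\xi\|}d\xi+\frac14\int|h(\xi)|^2e^{\Gamma+\|\xi\|}d\xi .$$
Comparing with (5) gives $\tau\|c\|^2\le Ce^{-2\|z\|}e^{\Gamma+\|\alpha\|}$. Since $Jg_{\omega,z}=\sqrt\tau\,T^{-1}c$ and $\|T^{-1}\|\le e^2$, the first bound follows. Integrating over $z$ gives the second. ∎

We now restore the wide components.

**Lemma 11** *For large $\Gamma$:*

*(a) For all points in $X$ and all $\tau>0$, $\sigma_j(N_\Gamma-N)\le e^{-\Gamma}$ whenever $j>C\Gamma^{2d}$.*

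*(b) In the setting of Theorem 4(b), with $\Gamma$ fixed, $\|N_\Gamma-N\|\to0$ almost surely.*

**Proof.** We have $K-K_\Gamma=\int e_\omega e_\omega^*\,d\nu(\omega)$, where $\nu$ is the mixture, under $m$ restricted to $[0,\Gamma)$, of the centered normal laws with covariance $2\gamma I$. Its mass is at most $1$. Bounding $\|\omega\|$ by $\sum_l|\omega_l|$ gives
$$\int e^{2\|\omega\|}\,d\nu\le2^de^{4d\Gamma}.\tag{6}$$

Put $F(\omega)=Je_\omega$ and $Q=K_\Gamma+\tau$. Every positive semidefinite $B$ satisfies $0\preceq I-(I+B)^{-1}\preceq B$. Applying this to $B=Q^{-1/2}(K-K_\Gamma)Q^{-1/2}$ yields
$$0\preceq N_\Gamma-N\preceq J(K-K_\Gamma)J=\int F(\omega)F(\omega)^*\,d\nu(\omega).\tag{7}$$

(a) By (7) and the min-max principle, it suffices to find a subspace $V\subseteq\mathbb C^{n+1}$ with
$$\dim V\le C\Gamma^{2d},\qquad\int\operatorname{dist}(F(\omega),V)^2\,d\nu\le e^{-\Gamma}.$$
Let $\rho=(4d+3)\Gamma$. By Lemma 10(b) and (6),
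$$\int_{\|\omega\|>\rho}\|F\|^2\,d\nu\le Ce^{\Gamma-\rho+4d\Gamma}=Ce^{-2\Gamma}.$$

Cover $\{\|\omega\|\le\rho\}$ by $C\Gamma^d$ balls of radius $1/2$ with centers in that set. Suppose $\omega$ lies in the ball with center $\omega_0$. The entire function $s\mapsto F(\omega_0+s(\omega-\omega_0))$ has norm at most $Ce^{(\Gamma+\rho)/2}$ on $|s|\le2$, again by Lemma 10(b). By Cauchy's estimates, $F(\omega)$ is within $Ce^{(\Gamma+\rho)/2}2^{-q}$ of the span of the partial derivatives of $F$ at $\omega_0$ of order less than $q$.

Some integer $q\le C\Gamma$ makes this error at most $e^{-\Gamma}$. There are at most $q^d$ such derivatives for each center. Let $V$ be their span over all centers. Then $\dim V\le C\Gamma^{2d}$, and the integral is at most $Ce^{-2\Gamma}\le e^{-\Gamma}$.

(b) Almost surely, all $x_i$ lie in $\operatorname{supp}\mu$ and their empirical measures converge weakly to $\mu$. Work on this event. We first show that
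$$\|Jg\|\to0\quad\text{for every $g$ in the RKHS $H_\Gamma$ of $k_\Gamma$.}\tag{8}$$
This is the usual weak compactness argument for Tikhonov regularization [EHN96]. We may replace $g$ by the function of least norm that agrees with it on $\operatorname{supp}\mu$. Let $g_n$ minimize $\tau^{-1}\sum_{i=0}^n(f(x_i)-g(x_i))^2+\|f\|_{H_\Gamma}^2$. Its residual vector is $N_\Gamma g=\sqrt\tau Jg$, so comparison with $f=g$ gives
$$\|Jg\|^2+\|g_n\|_{H_\Gamma}^2\le\|g\|_{H_\Gamma}^2.\tag{9}$$

Thus $\{g_n\}$ is bounded in $H_\Gamma$, and hence equicontinuous. Every subsequence has a further subsequence converging weakly, and uniformly on $X$, to some $g'$. The mean squared residual is at most $\tau\|g\|_{H_\Gamma}^2/(n+1)\to0$, so $g'=g$ on $\operatorname{supp}\mu$. By minimality, $\|g'\|_{H_\Gamma}\ge\|g\|_{H_\Gamma}$. Therefore $\liminf\|g_n\|_{H_\Gamma}\ge\|g\|_{H_\Gamma}$, and (9) gives (8).

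For real $\omega$, the Fourier transform of $g_{\omega,z}$ has Gaussian decay. By Lemma 9 with $\zeta=0$, it is square integrable against $1/p_0$. So the real and imaginary parts of $g_{\omega,z}$ belong to $H_\Gamma$, and $\|Jg_{\omega,z}\|\to0$.

Dominated convergence in $z$, using Lemma 10(b), gives $\|F(\omega)\|\to0$. Dominated convergence in $\omega$, using that lemma and (6), gives $\int\|F\|^2d\nu\to0$. The claim follows from (7). ∎

**Proof of Theorem 4.** Set $r=R/(2\sqrt d)$ and $L=2d/r$, and consider a block $M=\Pi_+N\Pi_-$. By Lemmas 10(a) and 11(a), for large $\Gamma$,
$$\sigma_j(M)\le\|\Pi_+N_\Gamma\Pi_-\|+\sigma_j(N_\Gamma-N)\le\Gamma^{-2d}+e^{-\Gamma}\qquad(j>C\Gamma^{2d}).$$
For large $j$ take $\Gamma=(j/(2C))^{1/(2d)}$, and for the remaining $j$ use $\|N\|\le1$. This gives
$$\sigma_j(M)\le C(k,d,R)/j\qquad(j\ge1).\tag{10}$$
So the sum of the squared entries of $M$, which equals $\sum_j\sigma_j(M)^2$, is uniformly bounded.

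In the setting of (b), Lemmas 10(a) and 11(b) give $\limsup_n\|M\|\le\Gamma^{-2d}$ almost surely, for every large integer $\Gamma$. Hence $\|M\|\to0$. By (10) and dominated convergence, $\sum_j\sigma_j(M)^2\to0$.

Finally, if $\|x_i-x_j\|>R$, then $v\cdot(x_i-x_j)>2r$ for one of the $2d$ signed coordinate vectors $v$. The entry $(i,j)$ then belongs to the block with this $v$ and $a=r\lceil v\cdot x_j/r\rceil$. Only finitely many pairs $(v,a)$ can occur, and they depend only on $d$ and $R$. Summing over them proves both parts. ∎

## B Proof of Theorem 6

Let $P_\ell$ be the Legendre polynomials. Besides orthogonality, parity, Rodrigues' formula and $|P_\ell|\le1$ on $[-1,1]$, we use the following classical facts [Sze75].

- **(P1)** For $0<\theta<\pi$, $\displaystyle P_\ell(\cos\theta)=\frac{\sqrt2}{\pi}\int_0^\theta\frac{\cos((\ell+\frac12)\alpha)}{\sqrt{\cos\alpha-\cos\theta}}\,d\alpha$.
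- **(P2)** For $\ell\ge1$ and $0<\theta<\pi$, $|P_\ell(\cos\theta)|\le(\ell\sin\theta)^{-1/2}$.
- **(P3)** For $u\ge0$, $P_\ell(\cosh u)\ge\binom{2\ell}{\ell}4^{-\ell}e^{\ell u}\ge e^{\ell u}/(2\ell+1)$.
- **(P4)** The Legendre series of an entire function converges to it throughout $\mathbb C$.

We extend $P_\ell$, and every sequence indexed by degree, to negative indices by the rule $P_{-\ell-1}=P_\ell$. Then (P1) holds for all integers $\ell$.

On the sphere, $k(x,x')=\varphi(x\cdot x')$, where
$$\varphi(t)=\int e^{-2\gamma(1-t)}dm(\gamma)=\sum_{\ell\ge0}(2\ell+1)\kappa_\ell P_\ell(t).$$
The number $\kappa_\ell=\frac12\int_{-1}^1\varphi P_\ell\,dt$ is the eigenvalue of the kernel on spherical harmonics of degree $\ell$, and $\sum_{\ell\ge0}(2\ell+1)\kappa_\ell=1$. We have $\kappa_\ell=\int\kappa_\ell(\gamma)\,dm$, where Rodrigues' formula gives
$$\kappa_\ell(\gamma)=\frac{\gamma^\ell}{2\,\ell!}\int_{-1}^1e^{-2\gamma(1-t)}(1-t^2)^\ell\,dt\ \ge\ \frac{e^{-4\gamma}\gamma^\ell}{(\ell+1)!}.$$
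Some compact subinterval of $(0,\infty)$ has positive $m$-mass. Hence
$$\kappa_\ell>0,\qquad\log(1/\kappa_\ell)=O(\ell\log\ell).\tag{11}$$

Define the population filter, its kernel and its effective dimension by
$$s_\ell(\lambda)=\frac{\kappa_\ell}{\kappa_\ell+\lambda},\qquad W_\lambda=\sum_{\ell\ge0}(2\ell+1)s_\ell(\lambda)P_\ell,\qquad D(\lambda)=W_\lambda(1).$$
Then $|W_\lambda|\le D(\lambda)\le1/\lambda$. The population far-off weight is
$$\Lambda(R,\lambda)=\int_{\|x'-x\|>R}|W_\lambda(x\cdot x')|\,d\mu(x'),$$
which does not depend on $x\in\mathbb S^2$. A standard operator perturbation argument (compare [CD07]) connects it to the sample.

**Lemma 12** *If $D(\lambda_n)^4/n\to0$, then $\Lambda_n(R)-\Lambda(R,\lambda_n)\to0$ in probability.*

**Proof.** Write $\lambda=\lambda_n$ and $D=D(\lambda)$. Give the RKHS on the sphere the inner product $\langle f,g\rangle_\lambda=\int fg\,d\mu+\lambda\langle f,g\rangle_H$. By Mercer's theorem, evaluation at $x$ is represented by $W_x(x')=W_\lambda(x\cdot x')$, and $\|W_x\|_\lambda^2=D$. Let
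$$\Delta=\frac1n\sum_{i=1}^nW_{x_i}\otimes W_{x_i}-E[W_{x_1}\otimes W_{x_1}].$$
Its expected squared Hilbert–Schmidt norm is at most $D^2/n$.

The normal equations read $(I+\Delta)\hat f=\frac1n\sum_iy_iW_{x_i}$. Thus $nw_i=\langle(I+\Delta)^{-1}W_{x_i},W_x\rangle_\lambda$. With probability tending to $1$ we have $\|\Delta\|\le1/2$, and then
$$\sum_i\Big|w_i-\frac1nW_\lambda(x\cdot x_i)\Big|\le2D\|\Delta\|=O_P(D^2/\sqrt n).$$
Finally, given $x$, the average of $|W_\lambda(x\cdot x_i)|\,1\{\|x_i-x\|>R\}$ has mean $\Lambda(R,\lambda)$ and variance at most $D^2/n$. ∎

The next lemma shows that a sharp change in the filter forces a large far-off weight.

**Lemma 13** *There is an absolutely summable sequence $\{c_j\}_{j\in\mathbb Z}$ with the following property. For every even $h\ge2$ there are $R_h,C_h>0$ such that, for all $\ell\ge1$, the functional $L_\ell(s)=\sum_jc_js_{\ell+hj}$ satisfies:*

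*(a) $|s_\ell-s_{\ell+h}|\le|L_\ell(s)|+\frac14$ for every sequence with $\sup_j|s_j|\le1$;*

*(b) $|L_\ell(s(\lambda))|\le C_h\,\ell^{-1/2}\Lambda(R_h,\lambda)$ for every $\lambda>0$.*

**Proof.** Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $0<\epsilon<1$, extend $b(\alpha)=(1-e^{\mathrm i\alpha})\chi(\alpha/\epsilon)$ periodically from $[-\pi,\pi]$. By Cauchy–Schwarz and Parseval, its Fourier coefficients satisfy
$$\sum_j|b_j|\le C(\|b\|_2+\|b'\|_2)=O(\sqrt\epsilon).$$
Fix $\epsilon$ making this at most $1/4$, and define
$$c(\alpha)=\sum_jc_je^{\mathrm ij\alpha}=1-e^{\mathrm i\alpha}-b(\alpha).$$
This gives (a). Moreover, $c$ vanishes on $[-\epsilon,\epsilon]$, and $\sum_j|jc_j|<\infty$ because $c$ is smooth.

For (b), put $\theta_0=\epsilon/h$, $R_h=2\sin(\theta_0/2)$ and $\Theta=\sum_jc_jP_{\ell+hj}$. By orthogonality,
$$L_\ell(s(\lambda))=\int W_\lambda(x\cdot x')\,\Theta(x\cdot x')\,d\mu(x').\tag{12}$$
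For $0\le\alpha\le\theta_0$,
$$\sum_jc_j\cos\big((\ell+hj+\tfrac12)\alpha\big)=\tfrac12e^{\mathrm i(\ell+1/2)\alpha}c(h\alpha)+\tfrac12e^{-\mathrm i(\ell+1/2)\alpha}c(-h\alpha)=0.$$
By (P1) and continuity, $\Theta(\cos\theta)=0$ for $0\le\theta\le\theta_0$. So only points with $\|x'-x\|>R_h$ contribute to (12).

It remains to show that $\sup_{[-1,1]}|\Theta|=O_h(\ell^{-1/2})$. The terms with $|j|>\ell/(2h)$ contribute $O_h(1/\ell)$ uniformly. Let $\Theta_0$ be the sum of the other terms. Then $\Theta_0(\cos\theta)=O_h(1/\ell)$ for $\theta\le\theta_0$. Since $h$ is even, all terms of $\Theta_0$ have the same parity, so this bound also holds for $\theta\ge\pi-\theta_0$. Between these ranges, (P2) gives $O_h(\ell^{-1/2})$, because every degree in $\Theta_0$ is at least $\ell/2$. ∎

**Proof of Theorem 6(b).** For these kernels $\varphi$ is smooth on $[-1,1]$, with positive derivatives. Rodrigues' formula gives
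$$\kappa_\ell=\frac1{2^{\ell+1}\ell!}\int_{-1}^1\varphi^{(\ell)}(t)(1-t^2)^\ell dt,\qquad\text{so}\qquad\frac{\kappa_{\ell+1}}{\kappa_\ell}\le\sup_{|t|\le1}\frac{(1-t^2)\varphi^{(\ell+1)}(t)}{2(\ell+1)\varphi^{(\ell)}(t)}.$$
For the RBF kernel this is at most $\gamma/(\ell+1)$. For the rational quadratic kernel, $\varphi(t)\propto(1-\rho t)^{-\beta}$ with $\rho=2/(b+2)$, and it is at most $\rho(\beta+\ell)/(\ell+1)$.

In both cases there is $q\in(0,1)$ with $\kappa_{\ell+1}\le q\kappa_\ell$ for large $\ell$. Thus $D(\lambda)=O(\log^2(1/\lambda))$ as $\lambda\to0$, and Lemma 12 applies to every admissible schedule.

Fix an even $h$ with $q^{h-1}\le1/9$. For small $\lambda$, let $\ell$ be the largest degree with $\kappa_\ell\ge3\lambda$. Since $\kappa_{\ell+1}<3\lambda$, (11) gives $\ell\ge c'\log(1/\lambda)/\log\log(1/\lambda)$ for a constant $c'>0$. Also $\kappa_{\ell+h}<\lambda/3$. Therefore $s_\ell(\lambda)\ge3/4$ and $s_{\ell+h}(\lambda)\le1/4$. Lemma 13 yields $\Lambda(R_h,\lambda)\ge\sqrt\ell/(4C_h)$, and Lemma 12 completes the proof. ∎

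Near the boundary (S), no single filter need change this sharply. We obtain a sharp one by combining the filters for many values of $\lambda$.

**Lemma 14** *If $\sup_{\lambda>0}\Lambda(R,\lambda)<\infty$ for every $R>0$, then $\log(1/\kappa_\ell)=o(\ell/\log\ell)$.*

**Proof.** Fix an even $h\ge2$. For large $\ell$, put $a=(\log\ell)/(4\pi)$ and
$$G(u)=e^{-u^2}\frac{\sin au}{au},\qquad \psi(v)=\frac{G(v+\mathrm i\pi)-G(v-\mathrm i\pi)}{2\pi\mathrm i}.$$
Since $|\sin z/z|\le e^{|\operatorname{Im}z|}$, we have $\|\psi\|_{L_1(\mathbb R)}\le Ce^{\pi a}=C\ell^{1/4}$. We use the following form of Stieltjes inversion:
$$G(u)=\int_{\mathbb R}\frac{\psi(v)}{1+e^{v-u}}\,dv\qquad(u\in\mathbb R).\tag{13}$$
To check it, shift contours to get $\hat\psi(\xi)=\mathrm i\pi^{-1}\sinh(\pi\xi)\hat G(\xi)$, where $\hat G(\xi)=\int G(u)e^{-\mathrm i\xi u}du$. The logistic density has Fourier transform $\pi\xi/\sinh(\pi\xi)$. So the derivatives of the two sides of (13) have the same Fourier transform. Both sides tend to $0$ as $u\to-\infty$, which proves (13).

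Consider the sequence
$$\tilde s_j=G\big(\log(\kappa_j/\kappa_\ell)\big)=\int s_j(\kappa_\ell e^v)\,\psi(v)\,dv.$$
It satisfies $|\tilde s_j|\le1$ and $\tilde s_\ell=1$. By Lemma 13(b) and Fubini's theorem,
$$|L_\ell(\tilde s)|\le C_h\ell^{-1/2}\,\|\psi\|_{L_1}\sup_\lambda\Lambda(R_h,\lambda)=O(\ell^{-1/4}).$$
Lemma 13(a) now gives $\tilde s_{\ell+h}>1/2$ for large $\ell$. Since $|G(u)|\le1/(a|u|)$,
$$\Big|\log\frac{\kappa_{\ell+h}}{\kappa_\ell}\Big|\le\frac2a=\frac{8\pi}{\log\ell}.$$
Summing along each residue class modulo $h$ gives
$$\limsup_{\ell\to\infty}\frac{\log\ell}{\ell}\log\frac1{\kappa_\ell}\le\frac{8\pi}h .$$
The even number $h$ was arbitrary. ∎

**Proof of Theorem 6(a).** We first show that the conclusion of Lemma 14 implies (S).

By (P4), we may evaluate the Legendre series of $e^{-2\gamma(1-t)}$ at $t=\cosh u$. All its terms are nonnegative there, so (P3) gives
$$\kappa_\ell(\gamma)\le e^{2\gamma(\cosh u-1)-\ell u}\le e^{2\gamma u^2-\ell u}\qquad(0\le u\le1).$$
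For $\gamma>0$ we also have $\kappa_\ell(\gamma)\le\frac12\int_{-1}^1e^{-2\gamma(1-t)}dt\le1/\gamma$.

Fix $B\ge1$, and set $\Gamma=B\ell\log\ell$ and $u=\ell/(4\Gamma)$. Using the first bound for $\gamma<\Gamma$ and the second for $\gamma\ge\Gamma$,
$$\kappa_\ell\le e^{-\ell/(8B\log\ell)}+\int_{\gamma\ge\Gamma}\gamma^{-1}dm .$$
If $\log(1/\kappa_\ell)=o(\ell/\log\ell)$, the integral must be at least $\kappa_\ell/2$ for large $\ell$. By Jensen's inequality, $\int_{\gamma\ge\Gamma}\gamma^{-d/2}dm\ge(\kappa_\ell/2)^{d/2}$. Taking $\ell=\lceil\|\omega\|\rceil$, we obtain
$$p(\omega)\ge\Big(\frac{\kappa_\ell}{8\pi}\Big)^{d/2}e^{-\ell/(4B\log\ell)}.$$
The upper limit of the expression in (S) is therefore at most $1/(4B)$. That expression is eventually positive, because $p(\omega)\le\sup_\gamma\phi_\gamma(\omega)\to0$. As $B$ is arbitrary, (S) follows.

Now suppose (S) fails. By Lemma 14, $\Lambda(R,\cdot)$ is unbounded for some $R>0$. Since $\Lambda(R,\lambda)\le1/\lambda$, there is a sequence $\lambda^{(j)}\searrow0$ with $\Lambda(R,\lambda^{(j)})\to\infty$. For large $n$, let $\lambda_n$ be its smallest member that is at least $n^{-1/5}$. This schedule is admissible, and $D(\lambda_n)^4/n\le n^{-1/5}$. Lemma 12 gives $\Lambda_n(R)\to\infty$ in probability. ∎

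## C Proof of Lemma 1

The space $H$ is dense in $L_2(\mu)$. Indeed, if $g\in L_2(\mu)$ is orthogonal to it, then $\int|\widehat{g\mu}|^2p=0$, and $p>0$ forces $g=0$.

On $x_0,\dots,x_n$ write $y=f^*+\varepsilon$, so that $Ny-\varepsilon=Nf^*-(I-N)\varepsilon$. Given the inputs, the $\varepsilon_i$ are independent and centered, with variance at most $1$. Since $0\preceq I-N\preceq I$ and $I-N\preceq K/\tau$,
$$E\|(I-N)\varepsilon\|^2\le E\operatorname{tr}(I-N)\le(n+1)/\tau.$$
For any $g\in H$, the comparison used for (9) gives $\|Ng\|\le\sqrt\tau\|g\|_H$. Hence $\|Nf^*\|\le\|f^*-g\|+\sqrt\tau\|g\|_H$.

By density and admissibility, $E\|Ny-\varepsilon\|^2=o(n)$. Exchangeability gives $E((Ny)_0-\varepsilon_0)^2\to0$. Finally, (2) shows that $y_0-\hat f(S_n,x_0)=(Ny)_0/N_{00}$ and that $N_{00}\to1$ uniformly. ∎

## References

[BC73] A. Bonami and J.-L. Clerc. Sommes de Cesàro et multiplicateurs des développements en harmoniques sphériques. *Transactions of the American Mathematical Society*, 183:223–263, 1973.

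[BDR06] Y. Bengio, O. Delalleau, and N. Le Roux. The curse of highly variable functions for local kernel machines. In *Advances in Neural Information Processing Systems 18*, 2006.

[CD07] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7:331–368, 2007.

[CT73] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

[EHN96] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[HNW10] T. Hangelbroek, F. J. Narcowich, and J. D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM Journal on Mathematical Analysis*, 42:1732–1760, 2010.

[Nyc95] D. Nychka. Splines as local smoothers. *Annals of Statistics*, 23:1175–1197, 1995.

[Sch38] I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39:811–841, 1938.

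[Sil84] B. W. Silverman. Spline smoothing: The equivalent variable kernel method. *Annals of Statistics*, 12:898–916, 1984.

[SSO21] F. Schäfer, T. J. Sullivan, and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Modeling and Simulation*, 19:688–730, 2021.

[Ste02] M. L. Stein. The screening effect in kriging. *Annals of Statistics*, 30:298–323, 2002.

[Ste11] M. L. Stein. When does the screening effect hold? *Annals of Statistics*, 39:2795–2819, 2011.

[Sto77] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5:595–620, 1977.

[SW05] P. Sollich and C. K. I. Williams. Using the equivalent kernel to understand Gaussian process regression. In *Advances in Neural Information Processing Systems 17*, 2005.

[Sze75] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

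[WSW18] Y. G. Wang, I. H. Sloan, and R. S. Womersley. Riemann localisation on the sphere. *Journal of Fourier Analysis and Applications*, 24:141–183, 2018.

[Zha03] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15:1397–1437, 2003.

[ZR08] A. Zakai and Y. Ritov. How local should a learning method be? In *Proceedings of the 21st Conference on Learning Theory*, 2008.

[ZR09] A. Zakai and Y. Ritov. Consistency and localizability. *Journal of Machine Learning Research*, 10:827–856, 2009.
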